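# Tree Grafting under Model-based Separation: A Counterexample, a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Monath, Kobren, Krishnamurthy, Glass and McCallum, which states that the incremental clustering algorithm Grinch recovers model-based separated clusters in every arrival order. As stated, the theorem is false: we give a counterexample on five points. We correct one rule of the `graft` subroutine and prove the full guarantee for the corrected algorithm, with the original hypothesis and conclusion. The proof consists of one short lemma and an induction. We also show that the uncorrected algorithm succeeds when the clusters are cliques, chains or cycles.

## 1 Introduction

Hierarchical agglomerative clustering accepts any *linkage function*, that is, any similarity between two sets of points, but it is slow on large datasets. Grinch [1] keeps this flexibility while inserting points one at a time. It revises its tree with three subroutines: `rotate`, `graft` and `restruct`. Theorem 1 of [1] asserts that if the linkage function separates a latent graph, then every connected component of that graph is a node of the final tree. The argument goes through four lemmas about these subroutines.

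That statement cannot be proved for the published algorithm. When one point connects three earlier components, Grinch can leave a disconnected node inside the new cluster. An unrelated point can later settle in that node and stay there.

In this paper we repair the algorithm with one rule: a node may refuse a graft in favor of its sibling only if their parent is untouched by the current insertion. With this rule, rotation and grafting become the same operation and restructuring has no effect on the output. The analysis then reduces to deciding where a single upward walk in the old tree stops.

Theorem 1 below gives the guarantee for the corrected algorithm, for every graph, every separating linkage function and every order. Its entire proof is Appendix A. Theorem 2 is a separate, partial result for the uncorrected algorithm.

## 2 Linkage Functions and Cluster Trees

Let $\mathcal X$ be a finite dataset and $G=(\mathcal X,E)$ a graph whose components are the ground-truth clusters. A set is *connected* if it induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them. A *chain* is a set that induces a path.

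### 2.1 Model-based Separation

Write $\phi(A,B)=1$ if $A\cup B$ is connected, and $\phi(A,B)=0$ otherwise.

**Definition 1 (Model-based Separation [1]).** A linkage function $f:2^{\mathcal X}\times2^{\mathcal X}\to\mathbb R$ *separates* $G$ if, for all $A,B,D\subseteq\mathcal X$,
$$\phi(A,B)>\phi(A,D)\ \Longrightarrow\ f(A,B)>f(A,D).$$

Our main proof uses only the following consequence.

**Fact 1.** *Let $f$ separate $G$. Let $A$ and $B$ be disjoint, connected and adjacent. Let $D$ be nonempty, disjoint from $A$ and not adjacent to $A$. Then $f(A,B)>f(A,D)$.*

Indeed, $A\cup B$ is connected and $A\cup D$ is not.

### 2.2 Cluster Trees

A *cluster tree* is a rooted binary tree whose leaves are data points. We identify each node with its set of leaves, so any two nodes are nested or disjoint. A partition is *tree consistent* if each of its parts is a node.

We write $\mathrm{par}(v)$, $s(v)$ and $\mathrm{aunt}(v)$ for the parent, the sibling and the parent's sibling of $v$, and $\mathrm{lca}$ for the lowest common ancestor. The *nearest leaf* of $v$ is a leaf $y\notin v$ maximizing $f(v,y)$, with ties broken arbitrarily.

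## 3 Grinch, a Counterexample and a Correction

We first recall the algorithm, then show how it fails, and finally derive the correction.

### 3.1 Rotations, Grafting and Restructuring

**Algorithm 1** (Grinch; Algorithms 1–3 of [1]).

```
Insert(x):
  make x the sibling of its nearest leaf
  while x has an aunt and f(x, s(x)) < f(aunt(x), s(x)):
      swap x and aunt(x)                              // rotate
  p = par(x)
  while p is not the root:  p = graft(p)

graft(p):
  v = p;  l = nearest leaf of p;  a = lca(v, l)
  while v ≠ a and l ≠ a and s(v) ≠ l:
      if f(v, l) > max[f(v, s(v)), f(l, s(l))]:
          move one of v, l next to the other          // merge
          u = their new parent
          z = former sibling of the moved node
          restruct(z, lca(z, u));  return u
      if f(v, l) < f(l, s(l)):  l = par(l)
      if f(v, l) < f(v, s(v)):  v = par(v)
  if v = p return a, else return v

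restruct(z, r):
  while z ≠ r:
      among the subtrees hanging off the path from z to r,
          swap one maximizing f(z, ·) into the position s(z)
      z = par(z)
```

The printed version leaves three details open. None of them affects the counterexample.

- Its outer loop never updates $p$. We continue from the node that `graft` returns. The counterexample also applies if `graft` is called from every ancestor of $x$.
- Its text and pseudocode differ on which of $v$ and $l$ moves. We allow either.
- The loop in `graft` can run forever on a tie. We count a tie as a preference for the sibling.

### 3.2 A Counterexample

**Proposition 1.** *There are a graph on five points, a symmetric linkage function that separates it, and an arrival order for which the ground-truth clustering is not tree consistent in the output of Grinch.*

*Proof.* Let $\mathcal X=\{1,\dots,5\}$, and abbreviate sets by strings of digits. Let $G$ have the edges $14$, $24$ and $34$, so its components are $1234$ and $5$. Take the symmetric weights
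$$w_{12}=3,\quad w_{13}=1,\quad w_{14}=2,\quad w_{15}=4,\quad w_{24}=1,\quad w_{34}=4,$$
with all other weights zero, and set
$$f(A,B)=100\,\phi(A,B)+\sum_{i\in A,\ j\in B}w_{ij}.$$
The sum always lies in $[0,30]$, so $f$ separates $G$. Insert the points in increasing order. The first two give the tree $(1,2)$.

*Point 3.* Its nearest leaf is $1$. Since $f(3,1)=1<3=f(2,1)$, a rotation gives $((1,2),3)$. The parent of $3$ is the root, so nothing is grafted.

*Point 4.* Its scores with $1,2,3$ are $102,101,104$, so it becomes the sibling of $3$. It does not rotate, because $f(12,3)=1$. The tree is
$$((1,2),(3,4)).$$
The node $v=34$ scores $103$ and $101$ with the leaves $1$ and $2$, so $l=1$. However, $f(34,12)=104>103$. The merge is refused and $v$ moves to the root. The tree is unchanged.

*Point 5.* Its nearest leaf is $1$. It does not rotate, because $f(5,1)=4>3=f(2,1)$. The tree is
$$(((1,5),2),(3,4)).$$
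The node $15$ scores $3,1,2$ with the leaves $2,3,4$. Its nearest leaf is its sibling, so `graft` returns $125$. The node $125$ scores $1,3$ with the leaves $3,4$, so $l=4$. Since $f(125,4)=3<104=f(4,3)$, the merge is refused. Then $l$ moves to $34=s(125)$ and the call returns the root.

The last displayed tree is the output, and $1234$ is not one of its nodes. ∎

The gap in [1] is in the final induction. It infers from the Rotation Lemma that, after the rotations, every connected node has only connected descendants. That lemma covers only nodes that had this property before the insertion. Above, point $4$ makes the root connected while its child $12$ remains disconnected.

### 3.3 The Corrected Algorithm

Let $\mathcal T$ be the tree before $x$ arrives. Once the rotations finish, call the ancestors of $x$ *stale*. For the rest of this insertion, any node that is created, or that gains or loses a leaf, also becomes stale.

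> **Correction.** In `graft`, read $f(u,s(u))$ as $-\infty$ for every node $u$ whose parent is stale.

The corrected insertion can be written as follows.

**Algorithm 2** (Corrected Grinch). Here `par`, `s` and "root" refer to the old tree $\mathcal T$.

```
Insert(x, T):
  v = {x}
  while some leaf of T lies outside v:                // a round
      l = nearest leaf of v
      while l is not the root, s(l) ∩ v = ∅ and f(l, v) < f(l, s(l)):
          l = par(l)                                  // the climb
      v = new node with children v and l              // l keeps its subtree
  return the tree rooted at v
```

Equality in the comparison may be resolved either way. The node $l$ stays disjoint from $v$ during the climb, so every round enlarges $v$ and the output is a cluster tree.

To see that Algorithm 2 is Algorithm 1 with the correction, take $f$ symmetric, as [1] does implicitly. The rotations are the first round. From then on, the non-stale nodes outside the subtree of $v$ are exactly the nodes of $\mathcal T$ disjoint from $v$. In each call to `graft`, $v$ never climbs, because its parent is stale, and $l$ climbs only through non-stale nodes. The call returns a node with children $v$ and $l$, and leaves their surviving former ancestors stale. Each call is therefore one further round. Finally, `restruct` alters only stale nodes, whose scores `graft` ignores, so it can be omitted.

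**Theorem 1.** *Let $f$ separate a graph $G$ on $\mathcal X$, and let $\mathcal C^\star$ be the partition of $\mathcal X$ into the components of $G$. For every arrival order, $\mathcal C^\star$ is a tree consistent partition of the tree built by Algorithm 2.*

The proof is in Appendix A. It needs neither symmetry nor any property of $f$ beyond the conclusion of Fact 1. It thus also covers cosine linkage on nonzero, nonnegative vectors, with $G$ joining vectors whose supports overlap. This is the setting of the synthetic experiment in [1].

The uncorrected algorithm retains a narrower guarantee, which includes both running examples of [1].

**Theorem 2.** *Let $f$ be symmetric and separate $G$. Suppose that whenever an arriving point is adjacent to two or more components of the earlier points, the component it creates is a chain. Then $\mathcal C^\star$ is a tree consistent partition of the tree built by Algorithm 1. In particular, this holds for every order if each cluster is a clique, a chain or a cycle.*

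The proof is in Appendix B.

## 4 Related Work

The closest work is that of Monath et al. [1]. Model-based separation and grafting are theirs, and our invariant combines their *completeness* and *strong connectivity*. The plan of enlarging a connected node until it fills its component comes from their second grafting lemma. We use none of their lemmas as a premise. Our statements concern the arXiv text, for which we know of no earlier counterexample or alternative proof. We have not compared it with the treatment in Monath's dissertation [4].

Rotations come from Perch, by Kobren et al. [2]. Part (b) of our lemma adapts their argument that rotations lift an unrelated point out of a pure subtree, which also appears in the Rotation Lemma of [1].

Algorithm 2 grows one set by repeatedly finding its nearest outsider, as in Prim's algorithm [5]. It also resembles OHAC [3], which splits the tree along the ancestors of the new point's nearest leaf and reassembles the pieces agglomeratively. OHAC splits along one path per insertion, whereas Algorithm 2 may split along a new path in every round.

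## 5 Conclusion

The recovery theorem for Grinch fails as published. It holds in full, with a short proof, once stale nodes can no longer block a graft. The corrected algorithm makes one nearest neighbor search for each proper ancestor of the new point in the output tree, and it does no restructuring. We make no claim about the depth of its trees or their quality on data that is not separated.

## Appendix A: Proof of Theorem 1

**Definition 2 (Soundness).** A cluster tree with leaf set $Y$ is *sound* if every component of $G[Y]$ is a node and every node contained in a component is connected.

**Lemma 1 (Climbing Lemma).** *Let $\mathcal T$ be a sound tree on $Y$. In a round of Algorithm 2, let $y$ be the nearest leaf of $v$, and let $C$ be the component of $G[Y]$ containing $y$.*

*(a) If $v$ is connected and adjacent to $y$, the climb ends with $l\subseteq C$.*

*(b) If $v$ is disjoint from $C$ and not adjacent to $C$, the climb ends with $l\supseteq C$.*

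*Proof.* By soundness, $C$ is a node on the path from $y$ to the root.

(a) Suppose the climb reaches $C$ and $C$ is not the root. Then $C$ is adjacent to $v$ but not to $s(C)$. Fact 1 gives $f(C,v)>f(C,s(C))$, so the climb stops.

(b) Suppose $l\subsetneq C$. Then $\mathrm{par}(l)\subseteq C$, so $l$, $s(l)$ and their union are connected and disjoint from $v$. Thus $l$ is adjacent to $s(l)$ but not to $v$. Fact 1 gives $f(l,s(l))>f(l,v)$, so the climb continues. ∎

*Proof of Theorem 1.* A one-point tree is sound, so it suffices to show that inserting $x$ into a sound tree $\mathcal T$ on $Y$ gives a sound tree. Let $K$ be the component of $x$ in $G[Y\cup\{x\}]$.

Suppose $v$ is a connected proper subset of $K$. Some leaf is adjacent to $v$, so by Fact 1 the nearest leaf is adjacent to $v$. By (a) and soundness, the round ends at a connected node $l$ whose descendants are all connected. This node contains a neighbor of $v$, so $v\cup l$ is a larger connected subset of $K$. Starting from $\{x\}$, the node $v$ therefore reaches $K$, and all its descendants are connected.

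Any other component $C$ of $G[Y\cup\{x\}]$ is a component of $G[Y]$, and hence a node of $\mathcal T$. Consider the first round whose final $l$ meets $C$. During this round $v$ is disjoint from $C$, and so is not adjacent to it. The nodes $l$ and $C$ are nested, and (b) rules out $l\subsetneq C$. Hence $C\subseteq l$, and the subtree at $C$ passes unchanged into the new tree. ∎

## Appendix B: Proof of Theorem 2

This appendix concerns Algorithm 1 and is not needed for Theorem 1. We use separation in the following form:

> (S) If $A\cup B$ is connected and $f(A,D)\ge f(A,B)$, then $A\cup D$ is connected.

Call the subtrees hanging off the path from $z$ to $r$ the *pieces* of `restruct`$(z,r)$. The subroutine joins them to $z$ one at a time, always choosing a piece of highest score.

**Lemma 2 (Merging Lemma).** *A merge followed by its `restruct` keeps a sound tree sound.*

*Proof.* Suppose $v\cup l$ is disconnected. By the merge test and (S), the parents of $v$ and $l$ are disconnected. In a sound tree, the ancestors of a disconnected node are disconnected, and its children are unions of components. So the merge and the swaps only place unions of components beside one another, which preserves soundness.

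Suppose instead that $v\cup l$ is connected. Then $a=\mathrm{lca}(v,l)$ lies within a component, and $v$ and $l$ are connected and adjacent. After the move, every node inside $z$ or inside a piece is still connected. The union of $z$ and the pieces is the connected set $a$. So at each step of `restruct` some remaining piece is adjacent to $z$, and by (S) the new parent of $z$ is connected. ∎

*Proof of Theorem 2.* We insert $x$ into a sound tree. By Lemma 2, it suffices to show that the tree is sound after the rotations or after some call to `graft`.

The rotations perform the first climb of Algorithm 2 and make $x$ the sibling of the resulting node $l$. If $x$ has no earlier neighbor, Lemma 1(b) shows that $l$ is a union of components, so the tree is sound. Otherwise the nearest leaf is a neighbor of $x$, in some old component $C$. By Lemma 1(a), $C\cup\{x\}$ is now a node whose descendants are all connected. If $x$ is adjacent to no other old component, the tree is sound.

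In the remaining case, the new component $K$ is a chain. Call the state *split* if:

- $K$ is partitioned into two nonempty subchains $K_1$ and $K_2$;
- these subchains and all other components are nodes whose descendants are all connected;
- the current node $p$ lies in $K_1$ and contains the end of $K_1$ adjacent to $K_2$.

After the rotations the state is split, with $K_1=C\cup\{x\}$. We show that if the state is split and the tree is not sound, then `graft`$(p)$ leaves the state split or makes the tree sound. This suffices, since each call enlarges $p$, and $p$ is not the root in a split state.

As the tree is not sound, $K_1$ and $K_2$ are not siblings. The parent of each therefore contains a point outside $K$ and is disconnected. By Fact 1, the nearest leaf of $p$ is adjacent to $p$. If it lies in $K_1$, the call acts within the sound subtree $K_1$, and the state stays split by Lemma 2.

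Otherwise the nearest leaf is the end of $K_2$ adjacent to $K_1$. While $v\subseteq K_1$ and $l\subseteq K_2$, the union $v\cup l$ is connected, so by (S) neither node climbs out of its subchain. The call must therefore end in a merge. The nodes $v$ and $l$ contain the two adjacent ends, so by symmetry we may assume that $l$ moves. Then $K_1\cup l$ is a node whose descendants are all connected.

If $l=K_2$, the tree is now sound, and `restruct` rearranges only unions of components.

If $l\ne K_2$, then $K_2\setminus l$ is a subchain and a node containing $z$. Each piece is an unchanged subtree inside $K_2\setminus l$, or equals $K_1\cup l$, or contains a point outside $K$. The union of $z$ and the pieces inside $K$ is $K$ if $K_1\cup l$ is a piece, and $K_2\setminus l$ otherwise. Both sets are connected, so by (S) `restruct` joins these pieces first, through connected nodes. The subtrees of the other components are unchanged. In the first case the tree is sound. In the second, the state is split into $K_1\cup l$ and $K_2\setminus l$, with current node $v\cup l$. ∎
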